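# The degrees of freedom guaranteed by a gamma penalty on a hierarchical variance parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gamma penalty with shape $\alpha>1$ and rate zero keeps the estimate of a group-level standard deviation off the boundary. We ask what it guarantees about inferences that use the estimate, in a Gaussian mixed model with one group-level variance and an arbitrary design. When the restricted likelihood is penalized and the residual variance is known, plug-in Wald statistics for fixed and random effects have uniformly bounded moments of order $s$ if and only if $s<\lfloor\alpha\rfloor$. In this sense the penalty guarantees exactly $\lfloor\alpha\rfloor$ degrees of freedom. When the residual variance is estimated, the number is the smaller of $\lfloor\alpha\rfloor$ and the within-group degrees of freedom. For known residual variance we also give an explicit finite-sample bound on underestimation and show, for $\alpha\ge2$, that the worst-case far tail is asymptotically that of a balanced design. For the ordinary likelihood with $p$ fixed effects, the results hold with $\alpha-p$ in place of $\alpha$, provided $\alpha>p+1$. With the ordinary likelihood and the default $\alpha=2$, no finite critical value guarantees even 50% coverage in a two-study meta-analysis.

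**Keywords:** Linear Mixed Model, Meta-analysis, Penalized Likelihood, Uniform Coverage

# 1 Introduction

Standard errors in a multilevel model are usually computed as if the estimated variance parameters were the true ones. An estimate of zero for the group-level standard deviation $\sigma_\theta$ can then make them much too small. Chung et al. (2012) avoid such estimates by multiplying the likelihood by a gamma density in $\sigma_\theta$, with shape $\alpha=2$ and rate tending to zero as the default. In their simulations the penalty improves the coverage of confidence intervals, and $\alpha=3$ improves it more than $\alpha=2$.

A positive estimate can still be far too small, however, and an unbalanced likelihood can have several modes. It is therefore natural to ask what protection a given shape provides regardless of the design. How heavy can the tails of a Wald statistic be, when the number of groups, their sizes, the covariates and the true variances are all unrestricted?

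## 1.1 Outline of the results

We show that the shape acts as a number of degrees of freedom. For the restricted likelihood, the worst-case Wald statistic has the same finite moments as Student's $t$ with $\lfloor\alpha\rfloor$ degrees of freedom, provided the residual variance is known or is estimated with at least that many within-group degrees of freedom. The result holds whichever stationary point the optimizer returns.

For known residual variance, as in meta-analysis and the Fay–Herriot model, we obtain two sharper statements. One is a closed-form bound on the probability of underestimating $\sigma_\theta$ by a given factor. The other gives the exact constant in the worst-case tail when $\alpha\ge2$.

Section 1.2 shows that positivity alone guarantees nothing. Section 2 reviews earlier work and defines the estimators, Section 3 states the results, and Section 4 applies them to the 8-schools data. Section 5 is a discussion. The remaining proofs are in the Supporting Information.

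## 1.2 A positive estimate that gives no protection

Consider two studies $y_j\sim N(\beta,\sigma_\theta^2+s_j^2)$ with known $s_j$. Estimate $\sigma_\theta$ by maximizing the ordinary likelihood times $\sigma_\theta$, and let $T=(\hat\beta-\beta)/\widehat{\mathrm{se}}(\hat\beta)$.

**Property 1.** *For every $q$, $\ \sup_{s_1,s_2}\Pr(|T|>q)\ge\Pr(\chi^2_1<1/2)>0.52$.*

*Proof.* By scaling take $\sigma_\theta=1$. Let $s_1=s_2^{-2}$ and $s_2\to\infty$. With $w=\hat\sigma_\theta^2$ and $\Delta=y_1-y_2$, the estimating equation is
$$\frac{s_1^2}{2w(w+s_1^2)}=\frac1{2(w+s_2^2)}-\frac{\Delta^2}{(2w+s_1^2+s_2^2)^2}\ \ge\ \frac{1/2-\Delta^2/s_2^2}{w+s_2^2}.$$
Hence $(1-2\Delta^2/s_2^2)\,w^2\le s_2^{-4}w+s_2^{-2}$. Holding the standardized observations fixed, $\Delta^2/s_2^2$ tends to a $\chi_1^2$ variable, and $w\to0$ when that limit is below $1/2$. In that case $\widehat{\mathrm{se}}^2\le w+s_1^2\to0$ and $\hat\beta-y_1\to0$, while $y_1-\beta$ tends to a standard normal variable. So $|T|\to\infty$. $\square$

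# 2 Penalized estimation and plug-in inference

## 2.1 A brief review of existing guarantees

The penalty with $\alpha=3$ is the adjustment of Morris and Tang (2011) and Li and Lahiri (2010). Morris and Tang examine coverage numerically, for intervals that include a further variance term. Yoshimori and Lahiri (2014) construct an adjustment for which the plug-in interval has coverage error $O(J^{-3/2})$ with $J$ groups. Their expansion assumes small leverages and sampling variances bounded away from zero and infinity. The degrees of freedom of Kenward and Roger (1997) also rest on an approximation.

Among finite-sample results, Dicker and Erdogdu (2017) give concentration bounds for variance component estimators, with constants that depend on the design and the parameters. Zhang et al. (2025) and Ekvall and Bottai (2025) give normal approximations for the score at the true parameter that remain valid near the boundary. These are accurate when the information is spread over many directions.

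The closest classical result is that of Hájek (1957), who bounds a generalized Student statistic by ordinary $t$ distributions. There the variance estimate is a fixed combination of chi-squared variables, independent of the numerator. Here it is a root of a nonlinear equation, and it also determines the weights in the numerator. We know of no earlier bound for the penalized plug-in statistic that holds over all designs.

## 2.2 Model and estimators

We consider
$$\mathbf y=X\boldsymbol\beta+Z\boldsymbol\theta+\boldsymbol\epsilon,\qquad \boldsymbol\theta\sim N(0,\sigma_\theta^2I),\quad \boldsymbol\epsilon\sim N(0,\sigma_\epsilon^2I_N),\tag{1}$$
where $\boldsymbol\theta$ and $\boldsymbol\epsilon$ are independent, both variances are positive, $X$ has full column rank $p\ge1$, and $Z$ is arbitrary. This includes the varying-intercept model with any group sizes. Meta-regression is the case of known $\sigma_\epsilon=1$, after each study is divided by its standard error. When $\sigma_\epsilon$ is estimated, we assume that the number of within-group degrees of freedom, $d=N-\operatorname{rank}[X,Z]$, is at least one.

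Let $\ell$ be the restricted log-likelihood (REML) or the log-likelihood profiled over $\boldsymbol\beta$ (ML). The estimator is a stationary point of
$$\ell+(\alpha-1)\log\sigma_\theta,$$
chosen by any measurable rule that depends on the data only through the function $\ell$. The global maximizer is one example. Write
$$w=\hat\sigma_\theta^2/\sigma_\theta^2,\qquad v=\hat\sigma_\epsilon^2/\sigma_\epsilon^2,$$
with $v=1$ when $\sigma_\epsilon$ is known.

A *target* is any nonzero combination $\psi=\mathbf b_1^T\boldsymbol\beta+\mathbf b_2^T\boldsymbol\theta$. Examples are a regression coefficient, a group mean, and the mean of a new group (a zero column of $Z$). Let $\hat\psi$ be the best linear unbiased predictor and $\Phi$ its prediction error variance, both evaluated at the estimated variances. The Wald statistic is
$$T=(\hat\psi-\psi)/\sqrt\Phi.$$
If there is no stationary point, as when there are too few groups, we set $T=0$ and $w=v=1$. Probabilities are over both $\boldsymbol\theta$ and $\boldsymbol\epsilon$.

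The results depend on the penalty through
$$k=\begin{cases}\alpha-1&\text{for REML},\\ \alpha-1-p&\text{for ML},\end{cases}\qquad m=\lfloor k\rfloor+1,\qquad r=m-k\in(0,1].\tag{2}$$
**We assume $k>0$ from now on.** Property 1 shows what can happen at $k=0$.

Suprema are taken over all designs of all sizes, all parameter values, all targets and all selection rules. They hold fixed $\alpha$, $p$, the type of likelihood and, when $\sigma_\epsilon$ is estimated, $d$.

# 3 Theoretical properties

## 3.1 A balanced benchmark

Take an integer $b>k$. Let $Z$ be the identity matrix of order $b+p$ and $X$ a $(b+p)\times p$ matrix, each followed by $d$ rows of zeros. A balanced varying-intercept model with group-level covariates takes this form after rotation and rescaling.

**Property 2.** *In this design a maximizer exists almost surely. As $\sigma_\epsilon/\sigma_\theta\to0$, $w$ converges in distribution to $\chi_b^2/(b-k)$, and the Wald statistic for a regression coefficient converges to $\sqrt{(b-k)/b}\;t_b$. If $\sigma_\epsilon$ is estimated, the Wald statistic for a group mean converges to $t_d$.*

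The smallest admissible $b$ is $m$, so no more than $m$ degrees of freedom can be guaranteed. The question is whether imbalance, weak information or a spurious mode can reduce this number.

## 3.2 How far the variance can be underestimated

**Theorem 3.** *Let $\sigma_\epsilon$ be known and $k>0$. For every design, every $\sigma_\theta>0$ and every $x>0$,*
$$\Pr\left(\frac{\hat\sigma_\theta^2}{\sigma_\theta^2}\le\frac{x}{e^x-1}\right)\le e^{-kx/2}.\tag{3}$$
*The exponent is sharp: for fixed $x$, the logarithm of the supremum of the left side is asymptotic to $-kx/2$ as $k\to\infty$.*

Thus a fixed multiple of the point estimate is an upper confidence limit for $\sigma_\theta$ in every design. At the 95% level the multipliers, rounded up, are as follows.

| $k$ | 1 | 2 | 3 | 4 | 9 |
|---|---|---|---|---|---|
| $\alpha$ for REML | 2 | 3 | 4 | 5 | 10 |
| Multiplier | 8.17 | 2.52 | 1.79 | 1.53 | 1.20 |

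Equation (7) below shows that $\Phi$ is at least $\min(1,w)$ times its value at the true variance. The same multipliers therefore apply to all standard errors simultaneously. For REML with $\alpha=5$, for example, there is probability at least 0.95 that no reported standard error falls short of its known-variance value by more than a factor of 1.53.

## 3.3 Guaranteed degrees of freedom

**Theorem 4.** *Let $k>0$. Put $\nu=m$ if $\sigma_\epsilon$ is known and $\nu=\min(m,d)$ if it is estimated. For $s>0$,*
$$\sup E|T|^s<\infty\quad\text{if and only if}\quad s<\nu.$$
*Moreover, $\sup\Pr(|T|>q)=q^{-\nu+o(1)}$ as $q\to\infty$.*

At every confidence level there is consequently a finite critical value that is valid for all designs and all targets. For REML, $m=\lfloor\alpha\rfloor$. The second moment of $T$ is uniformly bounded exactly when $\alpha\ge3$ (and $d\ge3$ if $\sigma_\epsilon$ is estimated), so the adjustment of Morris and Tang is the weakest gamma penalty with this property.

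The integer part has a simple informal explanation. The estimating equation forces certain shrinkage weights, each below one, to sum to more than $k$. At least $m$ error contrasts must therefore contribute, and severe underestimation requires $m$ of them to be small together.

## 3.4 The least favorable design

**Theorem 5.** *Let $\sigma_\epsilon$ be known and $k\ge1$. As $\delta\to0$ and as $q\to\infty$, respectively,*
$$\sup\Pr(\hat\sigma_\theta^2\le\delta\sigma_\theta^2)\sim\Pr(\chi_m^2\le r\delta),\qquad \sup\Pr(|T|>q)\sim\Pr\left(\sqrt{r/m}\,|t_m|>q\right).$$

The supremum is taken before the limit, so the design may change with $\delta$ or $q$. In the far tail, no design and no target is asymptotically worse than a regression coefficient estimated from $m+p$ equally and highly precise studies.

# 4 Application: the 8-schools data

Chung et al. (2012) fit the 8-schools meta-analysis by penalized ML with $p=1$ and a rate of $10^{-4}$, which we treat as zero. They report $\hat\sigma_\theta=6.30$ for $\alpha=2$ and $9.42$ for $\alpha=3$. The two log-likelihoods differ by less than one, but the two procedures have very different guarantees.

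The first has $k=0$ and is the procedure of Property 1. The second has $k=1$ and $m=2$, so its worst-case tail is asymptotically that of $t_2/\sqrt2$. By Property 2, a 95% critical value valid for all designs must be at least 3.04. Theorem 3 gives the 95% upper limit $8.17\times9.42\approx77$ for $\sigma_\theta$. This limit is wide because it uses only the point estimate from a weak penalty.

# 5 Discussion

The shape of the penalty can be chosen according to the number of degrees of freedom one wishes to guarantee. With ML, each fixed effect costs one degree of freedom in the worst case. This favors penalizing the restricted likelihood, for which the guarantee does not depend on the number of covariates.

The results assume normality, one group-level variance and a penalty with rate zero. Theorem 3 is explicit at every level. Theorems 4 and 5 describe moments and far tails, and they do not give the smallest valid critical value at a fixed level such as 95%. We have not determined that value, nor the exact tail constant when $k<1$ or when $\sigma_\epsilon$ is estimated.

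# Supporting Information

Constants $C$ depend only on the quantities held fixed in the suprema and on the exponents in use. Call a random variable *tame* if each of its absolute moments is bounded by such a constant. For any $\eta>0$, a tame variable exceeds $t^\eta$ with probability $O(t^{-s})$ for every $s$. We call such events *negligible*.

We use three standard facts.

- Ville's (1939) inequality: a nonnegative supermartingale starting at 1 reaches $e^y$ with probability at most $e^{-y}$.
- If $\xi_j$ equals $z_j$ or $1-z_j^2$ for independent standard normal $z_j$, and the constants $e_j$ satisfy $\sum e_j^2\le1$, then $\max_i|\sum_{j\le i}e_j\xi_j|$ is tame. This follows from the Doob and Rosenthal inequalities.
- Summation by parts: if $h_1\ge h_2\ge\dots\ge0$, then
$$\sum_jh_jD_j\le h_1\max_{i\ge0}\sum_{j\le i}D_j.\tag{4}$$

## A. Canonical form and proof of Property 2

We use the usual spectral form of the restricted likelihood (see Crainiceanu and Ruppert, 2004). Let $n=N-p$. Choose an orthonormal basis $A_1,\dots,A_n$ of the orthogonal complement of the columns of $X$ such that the matrix $(A_i^TZZ^TA_j)$ is diagonal, with entries $\mu_1\ge\dots\ge\mu_n$. The last $d$ entries are zero. Put
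$$z_j=\frac{A_j^T\mathbf y}{\sqrt{\sigma_\theta^2\mu_j+\sigma_\epsilon^2}},\quad u_j=\frac{\sigma_\theta^2\mu_j}{\sigma_\theta^2\mu_j+\sigma_\epsilon^2},\quad \Omega_j=wu_j+v(1-u_j),\quad a_j=\frac{wu_j}{\Omega_j}.$$
The $z_j$ are independent standard normal variables. The $u_j$ and $a_j$ lie in $[0,1)$ and are nonincreasing in $j$.

**Estimating equations.** Up to a constant, the restricted log-likelihood is $-\frac12\sum(\log\Omega_j+z_j^2/\Omega_j)$. The profile log-likelihood adds $\frac12\log\det(X^TV^{-1}X)$, where $V$ is the fitted covariance matrix of $\mathbf y$. In both cases $(w,v)$ is a function of the squares $z_j^2$.

For ML, let $h_\theta$ and $h_\epsilon$ be minus the derivatives of $\log\det(X^TV^{-1}X)$ with respect to $\log w$ and $\log v$. They are nonnegative by monotonicity and sum to $p$ by homogeneity. For REML set both to zero. At a stationary point,
$$S_\theta:=\sum_ja_j\Big(1-\frac{z_j^2}{\Omega_j}\Big)=\alpha-1-h_\theta\in[k,k+p],\qquad S_\epsilon:=\sum_j(1-a_j)\Big(1-\frac{z_j^2}{\Omega_j}\Big)=-h_\epsilon,\tag{5}$$
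where the second equation applies only if $\sigma_\epsilon$ is estimated.

**Prediction error.** Write $z_j=\tilde\theta_j+\tilde\epsilon_j$ for the parts of $z_j$ due to $\boldsymbol\theta$ and $\boldsymbol\epsilon$. Their variances are $u_j$ and $1-u_j$. Every linear unbiased predictor of $\psi$ is $\mathbf b_1^T\hat{\boldsymbol\beta}_{\rm OLS}$ plus a linear function of $\mathbf z$.

Regress the $\boldsymbol\theta$-part of $\psi-\mathbf b_1^T\hat{\boldsymbol\beta}_{\rm OLS}$ on the $\tilde\theta_j$ and its $\boldsymbol\epsilon$-part on the $\tilde\epsilon_j$. Up to a linear function of $\mathbf z$, this expresses it as $\sum\gamma_j\tilde\theta_j$ plus two independent residuals, with variances $\pi_\theta$ and $\pi_\epsilon$, say. We take $\gamma_j=0$ when $u_j=0$.

Under the fitted variances, $\tilde\theta_j$ given $\mathbf z$ has mean $a_jz_j$ and variance $u_j(1-u_j)wv/\Omega_j$. With $\pi_j=\gamma_j^2u_j(1-u_j)$, it follows that
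$$\psi-\hat\psi=G_0+\sum_j\gamma_j(u_j-a_j)z_j,\tag{6}$$
$$\Phi=w\pi_\theta+v\pi_\epsilon+\sum_j\pi_j\frac{wv}{\Omega_j}\ \ge\ \min(w,v)\operatorname{Var}(G_0).\tag{7}$$
Here $G_0$ is the error at the true variances. It is centered normal, independent of $\mathbf z$, with variance $\pi_\theta+\pi_\epsilon+\sum\pi_j$. Equation (6) is the decomposition of Kackar and Harville (1984) in these coordinates.

*Proof of Property 2.* The first $b$ contrasts share values $u,\Omega,a$. Let $\chi_b^2$ be their sum of squares and $\chi_d^2$ that of the others. Put $p_0=\alpha-1-k$, so that $p_0$ is 0 for REML and $p$ for ML. Minus twice the penalized log-likelihood is, up to a constant,
$$(b-k)\log\Omega+\chi_b^2/\Omega+(\alpha-1)\log(\Omega/w)+d\log v+\chi_d^2/v.$$
Since $\Omega/w\ge u$, its sublevel sets are compact, and a maximizer exists. Equations (5) become
$$a(b+p_0-\chi_b^2/\Omega)=k+p_0,\qquad \chi_d^2/v=d+(\alpha-1)(1-a)/a.$$
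Thus $\Omega\ge\chi_b^2/(b-k)$, and either $v=1$ or $v\le\chi_d^2/d$. As $u\to1$ we get $1-a=v(1-u)/\Omega\to0$. Hence $w$ and $\Omega$ tend to $\chi_b^2/(b-k)$, and an estimated $v$ tends to $\chi_d^2/d$.

For a regression coefficient, $T$ is a standard normal variable independent of $\mathbf z$, divided by $\sqrt\Omega$. For the first group mean, with $\sigma_\theta=1$, the error is $\epsilon_1+O_p(\sigma_\epsilon^2)$ and $\Phi/(v\sigma_\epsilon^2)\to1$. Both limits follow. $\square$

## B. Proof of Theorem 3

Here $v=1$. Write $\Omega(w,u)=1-(1-w)u$ and $a(w,u)=wu/\Omega(w,u)$. Fix $\delta\in(0,1)$, and for $0<u\le1$ define $x(u)>0$ by
$$\frac{x(u)}{e^{x(u)}-1}=\Omega(\delta,u).$$
The function $x(u)$ is increasing. The next lemma controls the score at all $w\le\delta$ with a single martingale.

**Lemma 6.** *Let $I$ be a set of indices with $u_j\le\bar u$ for $j\in I$, where $0<\bar u\le1$. There is a variable $\mathcal E\ge0$, depending only on $(z_j)_{j\in I}$, such that $\Pr(\mathcal E\ge y)\le e^{-y}$ and*
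$$\sum_{j\in I}a_j(1-z_j^2/\Omega_j)\le\frac{2\mathcal E\,a(w,\bar u)}{x(\bar u)}\quad\text{for all }w\le\delta.$$

*Proof.* Terms with $u_j=0$ vanish. For the others put $x_j=x(u_j)$ and
$$D_j=\tfrac12\{x_j-(e^{x_j}-1)z_j^2\}.$$
Then $Ee^{D_j}=1$. Let $\mathcal E$ be the largest partial sum of the $D_j$, including the empty sum. Ville's inequality gives the tail bound.

Since $\Omega(w,u_j)\le\Omega(\delta,u_j)$, the $j$th term is at most $2h(u_j)D_j$, where
$$h(u)=\frac{a(w,u)}{x(u)}=\frac{w}{1-\delta}\cdot\frac{\Omega(\delta,u)}{\Omega(w,u)}\cdot\frac{e^{x(u)}-1-x(u)}{x(u)^2}.$$
The second factor is nondecreasing in $u$ because $w\le\delta$. The third is increasing, by its power series. Now apply (4). $\square$

Take $\delta=x/(e^x-1)$, all indices, and $\bar u=1$. A stationary point with $w\le\delta$ satisfies $k\le S_\theta\le2\mathcal E/x$. This proves (3).

For sharpness, use Property 2 with $k/b\to(x-1+e^{-x})/x$. Then $(b-k)\delta/b\to e^{-x}$, and Cramér's theorem gives
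$$\log\Pr\{\chi_b^2\le(b-k)\delta\}\sim-\tfrac b2(e^{-x}-1+x)\sim-kx/2.\qquad\square$$

## C. Proof of Theorem 4

Put $K=1/w$, $L=1/v$ and $M=\max(1,K,L)$, and define
$$\omega_j=1/\Omega_j,\qquad g_j=\omega_j-1,\qquad f_j=g_j(1-\omega_jz_j^2).$$
Since $g_j=a_j(K-1)+(1-a_j)(L-1)$, equations (5) give, at a stationary point,
$$\sum_jf_j=(K-1)S_\theta+(L-1)S_\epsilon\ \ge\ k(K-1)-p\max(1,L).\tag{8}$$
This also holds for known $\sigma_\epsilon$, where $L=1$.

**Lemma 7.** *Let $I$ be an interval of indices, and let $n_*$ be the number of $j\in I$ with $\Omega_j\notin[\frac12,2]$. There is a tame $Y\ge0$, depending only on $(z_j)_{j\in I}$, such that for all $w,v>0$,*
$$\sum_{j\in I}f_j+n_*/16\le Y\max\big(1,\max_{j\in I}\omega_j\big).$$

*Proof.* The sequence $\Omega_j$ is monotone, so $\{\Omega_j<\frac12\}$ and $\{\Omega_j>2\}$ are end segments of $I$.

On the first segment, $f_j+\frac18\le g_j(\frac98-2z_j^2)$, and $g_j$ decreases away from the end. On the second, $f_j+\frac18\le\frac14(z_j^2-\frac32)$. Both $\frac98-2z_j^2$ and $z_j^2-\frac32$ have negative mean and a finite exponential moment. By Ville's inequality, their largest sums over end segments are tame. By (4), the sum of $f_j+\frac18$ over the two segments is at most $Y_1\max(1,\max_I\omega_j)$ with $Y_1$ tame.

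On the remaining interval $I'$,
$$f_j\le(1-\Omega_j)\,\omega_j^2\,(1-z_j^2)-\tfrac14(1-\Omega_j)^2.$$
The vector $(1-\Omega_j)_{j\in I'}$ lies in the span of $(1)$ and $(u_j)$. For each possible $I'$, fix an orthonormal basis $e^{(i)}$ of this span, which has at most two elements. Let $R_i$ be the largest absolute sum of $e_j^{(i)}(1-z_j^2)$ over end segments of $I'$. It is tame, uniformly in $I'$.

Write $1-\Omega_j=\sum_i\zeta_ie^{(i)}_j$. The weights $\omega_j^2$ are monotone and at most 4, so (4) gives
$$\sum_{j\in I'}f_j\le\sum_i(4|\zeta_i|R_i-\zeta_i^2/4)\le16\sum_iR_i^2=:Y_{I'}.$$
At most $l+1$ intervals omit exactly $l$ indices of $I$. Summing moments of order above four over all intervals shows that
$$Y_2=\max_{I'}Y_{I'}\big/(1+|I\setminus I'|)^{1/2}$$
is tame. Finally $Y_{I'}\le(1+n_*)/16+4Y_2^2$. Adding the two bounds proves the lemma. $\square$

From now on $n_*$ refers to the set of all indices. Lemma 7 and (8) give
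$$n_*\le16(Y+k+p)M.\tag{9}$$

**Lemma 8.** *The following hold uniformly as $t\to\infty$.*

*(a) $\Pr\{K\ge\max(t,L)\}\le t^{-m/2+o(1)}$.*

*(b) If $\sigma_\epsilon$ is estimated, $\Pr\{L\ge\max(t,K)\}\le Ct^{-d/2}$.*

*(c) Let $\sigma_\epsilon$ be known and $k\ge1$. Suppose that $1-u_{m+1}\le t^{-3/4}$, or that $k>1$ and $1-u_m>t^{-1/8}$. Then $\Pr(K\ge t)\le t^{-m/2-1/4+o(1)}$.*

*Proof.* Each term of $S_\theta$ is less than one and vanishes if $u_j=0$. A stationary point therefore requires $n\ge m$ and $u_m>0$, which we assume. Put $m'=\min(m+1,n)$, and set $u_{m+1}=0$ if $n=m$.

(a) Take $Y$ from Lemma 7 for $I=\{j>m'\}$, and fix a small $\eta>0$. Outside a negligible event, $Y$ and $z_1^2,\dots,z_{m'}^2$ are at most $t^\eta$.

Suppose $K\ge\max(t,L)$. Then the $\omega_j$ are nonincreasing and lie in $[L,K]$. Put $\omega=\max(1,\omega_m)$. In (8), bound the terms with $j>m'$ by $Y\omega$ in total, and the others by
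$$f_j\le\omega_j-1-\tfrac12\omega_j^2z_j^2+\tfrac12z_j^2.$$
Since $k=(m-1)+(1-r)$, we obtain, with $B=Ct^\eta$,
$$\sum_{j\le m'}\omega_j^2z_j^2+\sum_{j<m}(K-\omega_j)+(1-r)K\le B\omega.\tag{10}$$

For $j<m$ this implies $\omega_j\ge K/(2B)$. Indeed, if $B\omega\le K/2$ then $\omega_j\ge K/2$. Otherwise $\omega>K/(2B)>1$, and $\omega_j\ge\omega_m=\omega$. Therefore
$$z_j^2\le4B^3\omega/K^2\quad(j<m),\qquad z_m^2\le B/\omega,$$
where the last bound uses $z_m^2\le t^\eta$ if $\omega_m<1$.

Divide the values of $(K,\omega)$ into dyadic cells $[K_0,2K_0)\times[\omega_0,2\omega_0)$, with $K_0=t,2t,\dots$ and $1\le\omega_0\le2K_0$. The normal density is bounded, so each cell has probability at most
$$B^C\,K_0^{-m/2}\,(\omega_0/K_0)^{(m-2)/2}.\tag{11}$$
The last factor is bounded if $m\ge2$. If $m=1$, then $r<1$, and (10) bounds the factor by $C\sqrt B$ on every cell that can occur. There are $O(\log K_0)$ cells for each $K_0$. Summing, and recalling that $\eta$ is arbitrary, proves (a).

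(c) Now $1-u_j\le\Omega_j\le w+1-u_j$. If $1-u_{m+1}\le t^{-3/4}$, then (10) also gives $z_{m+1}^2\le4BKt^{-3/2}$. This multiplies (11) by $C(BK_0)^{1/2}t^{-3/4}$. As $m\ge2$, the sum over cells is at most $t^{-m/2-1/4+o(1)}$.

If $k>1$ and $1-u_m>t^{-1/8}$, then $\omega\le t^{1/8}$. For $r<1$ this contradicts (10). For $r=1$ we have $m\ge3$, and the last factor of (11) is at most $t^{-7/16}$.

(b) Apply Lemma 7 to $I=\{j\le n-d\}$. The last $d$ terms of (8) sum to $(L-1)(d-L\chi_d^2)$, with $\chi_d^2$ independent of $Y$. If $L\ge\max(t,K)$ and $t\ge2$, it follows that $\chi_d^2\le\{d+2(Y+k+p)\}/t$. This has probability at most $Ct^{-d/2}$. $\square$

The next lemma handles the dependence between the prediction error and the estimated weights. It conditions on magnitudes and averages over signs, as in Efron (1969).

**Lemma 9.** *For every $\eta\in(0,1)$, $T/M^{(1+\eta)/2}$ is tame.*

*Proof.* By (7), $|G_0|/\sqrt{M\Phi}$ is tame. Given the squares $z_j^2$, the estimates are fixed and the signs of the $z_j$ are independent and symmetric. By Khintchine's inequality it suffices to show that $Q/M^{1+\eta}$ is tame, where
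$$Q=\sum_j\gamma_j^2(u_j-a_j)^2z_j^2/\Phi.$$
Since $u_j-a_j=u_j(1-u_j)(v-w)/\Omega_j$, we have
$$Q=\sum_j\rho_jc_jz_j^2,\qquad\rho_j=\frac{\pi_jwv}{\Omega_j\Phi},\qquad c_j=\frac{u_j(1-u_j)(v-w)^2}{\Omega_jwv},\qquad\sum_j\rho_j\le1.\tag{12}$$
These quantities, and $M$ and $n_*$, are unchanged when $(w,u_j)$ and $(v,1-u_j)$ are exchanged. It is therefore enough to treat the event $w\ge v$. With $o_j=u_j/(1-u_j)$,
$$c_j\le La_j(1-u_j)\le M\min(1,\ 1/o_j,\ Mwo_j).$$

Divide the indices with $\pi_j>0$ into classes $2^i\le o_j<2^{i+1}$, for $i\in\mathbb Z$. For a nonempty class, let $U_i$ be the average of the $z_j^2$ with the nonrandom weights $\pi_j$, and let $\bar c_i\le1$ be the largest value of $c_j/M$. Within a class $\Omega_j$ varies by a factor of at most two, so
$$Q\le2M\max_i\bar c_iU_i.$$

Give ranks $1,2,\dots$ to the nonempty classes with $i\ge0$ in increasing order of $i$, and separately to those with $i<0$ in decreasing order. The $U_i$ are uniformly tame. Summing high moments shows that $\Xi=\max_iU_i/\operatorname{rank}(i)^\eta$ is tame.

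We claim that $\bar c_i\operatorname{rank}(i)\le n_*+8M$.

- If $i\ge0$, the rank is at most $i+1$ and $\bar c_i\le2^{-i}$.
- If $i<0$ and $w2^i\ge4$, every member of the class has $\Omega_j>wo_j/2\ge2$. There are at most $n_*$ such classes, and they come first in their ranking.
- The $l$th of the remaining classes with $i<0$ has rank at most $n_*+l$, and $\bar c_i\le\min(1,2^{4-l}M)$.

The claim follows. Since $\bar c_i\le\bar c_i^{\,\eta}$, we get $Q\le2M\,\Xi\,(n_*+8M)^\eta$. Now apply (9). $\square$

Lemma 8(a) and (b) give $\Pr(M\ge t)\le t^{-\nu/2+o(1)}$. Lemma 9 and Hölder's inequality then bound $E|T|^s$ uniformly for every $s<\nu$. For $s\ge\nu$ the supremum is infinite, by Property 2 with $b=m$ and Fatou's lemma. The statement about tails follows from Markov's inequality and Property 2. $\square$

## D. Proof of Theorem 5

Property 2 with $b=m$ gives both lower bounds. For the upper bounds we have $v=1$ and $m\ge2$, and we may assume $u_m>0$. Let $\kappa=2^{-m/2}/\Gamma(m/2+1)$, and let $G$ denote a standard normal variable. The two benchmark probabilities are asymptotic to
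$$\kappa r^{m/2}\delta^{m/2}\qquad\text{and}\qquad\kappa r^{m/2}q^{-m}E|G|^m.\tag{13}$$

**Lemma 10.** *Let $m\ge2$, $y\ge0$ and $0<\delta<1$. The probability that*
$$\sum_{j\le m}a_j(1-z_j^2/\Omega_j)+ya_m\ge k\tag{14}$$
*for some $w\le\delta$ is at most $\kappa\delta^{m/2}F(y)$, where*
$$F(y)=(r+y)^{m/2-1}\{r+y(2+y)^{m-1}\}.$$
*Moreover, (14) implies $z_j^2\le(1+y)\Omega_j$ for $j\le m$.*

*Proof.* Put
$$D=\sum_{j\le m}a_j+ya_m-k=(1+y)a_m-(1-r)-\sum_{j<m}(1-a_j).$$
Then (14) reads $\sum_{j\le m}a_jz_j^2/\Omega_j\le D$. The last assertion follows from $D\le(1+y)a_m$.

Since $a_j/\Omega_j\ge a_j^2/w$, (14) places $(z_1,\dots,z_m)$ in the ellipsoid with squared semi-axes $wD/a_j^2$. We may ignore the null event that this vector is zero, so $D>0$. The derivative of $a_j$ in $\log w$ is $a_j(1-a_j)$. Hence $D$ increases with $w$, and
$$\frac{\partial\log(wD/a_j^2)}{\partial\log w}\ge2a_j-1+\frac{(1+y)a_m(1-a_m)}{D}\ge2a_j-a_m>0.$$
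The ellipsoids are therefore nested. Bounding the normal density by its maximum, the probability is at most $\kappa\delta^{m/2}D^{m/2}/\prod_{j\le m}a_j$, evaluated at $w=\delta$.

Positivity of $D$ gives $1-a_j<(1+y)a_j$, so $a_j>1/(2+y)$ for $j<m$. Also $\sum_{j\le m}(1-a_j)\ge r(1-\prod_{j\le m}a_j)$, so $D\le r\prod_{j\le m}a_j+ya_m$. Thus $D\le r+y$ and $D/\prod_{j\le m}a_j\le r+y(2+y)^{m-1}$. $\square$

**Reduction to two cases.** For the first assertion put $t=1/\delta$. For the second put $t=q^{2-1/(2m)}$ and $\delta=1/t$. With this choice $t^{-m/2-1/4+o(1)}=o(q^{-m})$, and Lemma 9 with small $\eta$ shows that $\{|T|>q,\ w>\delta\}$ is negligible. By Lemma 8(c), it remains to treat the event $w\le\delta$ in two cases:

- Case 1: $1-u_m\le t^{-1/8}$ and $1-u_{m+1}>t^{-3/4}$.
- Case 2: $k=1$ and $1-u_2>t^{-1/8}$.

Put $i=m$ in Case 1 and $i=1$ in Case 2. Let $G_1=G_0+\sum_{j>i}\gamma_ju_jz_j$ and $G=G_1/\tau$, where
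$$\tau^2=\operatorname{Var}(G_1)=\pi_\theta+\pi_\epsilon+\sum_{j\le i}\pi_j+\sum_{j>i}\gamma_j^2u_j.$$
By (6),
$$\psi-\hat\psi=G_1-\sum_{j>i}\frac w{\Omega_j}\gamma_ju_jz_j+\sum_{j\le i}\gamma_j(u_j-a_j)z_j.$$
For $j>i$ and $w\le\delta$ we have $a_j\le w/\Omega_j\le t^{-1/4}$ and $\pi_j/\Omega_j=\gamma_j^2u_j(1-a_j)$. Thus (7) gives $\Phi\ge(1-t^{-1/4})w\tau^2$.

By (4), the first sum is at most $t^{-1/4}\max_l|\sum_{i<j\le l}\gamma_ju_jz_j|$ in absolute value. By Cauchy–Schwarz and (12), where now $c_j\le1/w$, the square of the second sum is at most $(\Phi/w)\sum_{j\le i}z_j^2$. Consequently
$$\sqrt w\,|T|\le|G|+t^{-1/4}R+\Big(\sum_{j\le i}z_j^2\Big)^{1/2},\tag{15}$$
where $R\ge0$ is tame and $(G,R)$ depends only on $G_0$ and $(z_j)_{j>i}$.

**Case 1.** Apply Lemma 6 to $I=\{j>m\}$ with $\bar u=u_m$. Any stationary point with $w\le\delta$ then satisfies (14) with $y=Y:=2\mathcal E/x(u_m)$. Since $\Omega(\delta,u_m)\le2t^{-1/8}$, we have $x(u_m)\to\infty$ uniformly. All moments of $Y$ therefore tend to zero. Conditioning on $Y$ and using Lemma 10,
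$$\Pr(w\le\delta)\le\kappa\delta^{m/2}EF(Y)=\{1+o(1)\}\kappa r^{m/2}\delta^{m/2}.$$

By (15) and the last assertion of Lemma 10,
$$\sqrt w\,|T|\le H:=|G|+t^{-1/4}R+\{2mt^{-1/8}(1+Y)\}^{1/2}.$$
The pair $(H,Y)$ is independent of $z_1,\dots,z_m$, and the event $\{|T|>q,\ w\le\delta\}$ forces $w\le\min(\delta,H^2/q^2)$. By Lemma 10 its probability is at most
$$\kappa q^{-m}E\{H^mF(Y)\}=\{1+o(1)\}\kappa r^{m/2}q^{-m}E|G|^m.$$
Both bounds agree with (13).

**Case 2.** Here $m=2$ and $r=1$, so the quantities in (13) are $\delta/2$ and $q^{-2}/2$. Omit indices with $u_j=0$, evaluate $g_j$ and $f_j$ at $w=\delta$, and put $W=\sum_{j\ge2}f_j$. In the notation of Lemma 6,
$$1+g_j=\frac{e^{x_j}-1}{x_j},\qquad D_j=\lambda_jf_j,\qquad\lambda_j=\frac{x_j}{2g_j}=\frac{x_j^2}{2(e^{x_j}-1-x_j)}.$$
The $\lambda_j$ are nondecreasing in $j$. Write $g,x,\lambda$ for the values at $j=2$. By Jensen's inequality, $Ee^{\lambda'f_j}\le1$ for all $j\ge2$ and $0<\lambda'\le\lambda$.

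We first show that
$$E\sqrt{W_+}\le\sqrt{\pi/8}.\tag{16}$$
If $x\le3/2$, then $\lambda>1/2$. The bound $\sqrt{W_+}\le e^{(W-1)/2}$ gives $E\sqrt{W_+}\le e^{-1/2}<\sqrt{\pi/8}$.

If $x>3/2$, integrate first over $z_2$, bounding its density by $(2\pi)^{-1/2}$. Then use $y_+\le e^{\lambda'y-1}/\lambda'$ with $\lambda'=\min(\lambda,1/g)$:
$$E\sqrt{W_+}\le\sqrt{\frac\pi8}\;\frac{E(g+\sum_{j>2}f_j)_+}{\sqrt{g(1+g)}}\le\sqrt{\frac\pi8}\;\frac{e^{\lambda'g-1}}{\lambda'g}\Big(1+\frac1g\Big)^{-1/2}.$$
For $x\ge2$ we have $\lambda'g=1$, and the middle factor equals one. For $3/2<x<2$ the middle factor is below $1.04$, while $g<2.2$ makes the last factor less than $1/1.2$. This proves (16).

Let $W^*\ge0$ be the largest partial sum of $f_2,f_3,\dots$. Since $x\ge\log(1+g)\ge g/(1+g)$, we have $1/\lambda\le2(1+g)\le2t^{1/8}$. By Ville's inequality, $W^*/t^{1/8}$ is tame.

For $w\le\delta$, the ratios $\Omega(\delta,u_j)/\Omega(w,u_j)$ with $j\ge2$ are nonincreasing in $j$ and lie in $[1,1+t^{-7/8}]$. By (4),
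$$\sum_{j\ge2}a_j\Big(1-\frac{z_j^2}{\Omega_j}\Big)\le\frac w{1-\delta}\sum_{j\ge2}\frac{\Omega(\delta,u_j)}{\Omega(w,u_j)}f_j\le\frac{wW'}{1-\delta},\qquad W':=W+t^{-7/8}W^*.$$
The condition $S_\theta\ge1$ therefore gives
$$1-a_1+a_1^2z_1^2/w\le wW'/(1-\delta).$$
Outside a negligible event $W'\le t^{1/4}$. Then $a_1=1-o(1)$ and
$$|z_1|\le\{1+o(1)\}\,w\sqrt{W'_+}\le t^{-1/2}.$$

By (15), $|T|>q$ further forces $w\le H^2/q^2$, where now $H=|G|+t^{-1/4}R+t^{-1/2}$. The pair $(H,W')$ is independent of $z_1$. Both $t^{-1/16}\sqrt{W'_+}$ and $t^{3/8}(\sqrt{W'_+}-\sqrt{W_+})$ are tame. Integrating over $z_1$ therefore yields
$$\Pr(w\le\delta)\le\{1+o(1)\}\,\delta\left\{\sqrt{2/\pi}\,E\sqrt{W_+}+o(1)\right\},$$
$$\Pr(|T|>q,\ w\le\delta)\le\{1+o(1)\}\,q^{-2}\left\{\sqrt{2/\pi}\,E\big(G^2\sqrt{W_+}\big)+o(1)\right\}.$$

Given the squares $z_j^2$, the mean of $G^2$ is $1+\tau^{-2}\sum_{j\ge2}\gamma_j^2u_j^2(z_j^2-1)$. Since $\sqrt{W_+}$ is nonincreasing in each $z_j^2$, its covariance with each is nonpositive. Hence $E(G^2\sqrt{W_+})\le E\sqrt{W_+}$. By (16), the two bounds are at most $\{1+o(1)\}\delta/2$ and $\{1+o(1)\}q^{-2}/2$, as required. $\square$
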